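# Optimal convergence rates for composite saddle point problems under partial strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_y f(x)+\langle Kx,y\rangle-g(y)$, where each of $f$ and $g$ is the sum of a term accessed by proximal steps of scalar length and a smooth term accessed by gradients. Each of the four terms may be strongly convex in some directions only, as described by a positive semidefinite operator. For every $K$ and every choice of these operators, we determine the dimension-free oracle complexity up to a universal factor and an additive logarithm. It is the integral of $\sqrt{\kappa(s)}/s$ for an explicit condition number $\kappa$. The lower bound holds for randomized methods that know all the operators.

This yields a necessary and sufficient condition for the rate $\mathcal O(1/k^2)$. The condition can hold when neither $f$ nor $g$ is strongly convex, and it can fail when the same curvature is moved from a proximal term to a smooth one. If only the curvature of the proximal terms is taken into account, one algorithm is optimal without knowing any problem constant. In general, our method uses the operators and solves linear systems with them. Every attainable power rate also holds for the KKT residual at the output of a final proximal step.

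**Keywords:** Saddle point problem; Partial strong convexity; Accelerated primal-dual algorithm; Lower complexity bound; Non-ergodic rate

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be nonzero real Hilbert spaces and let $K:\mathcal X\to\mathcal Y$ be bounded and linear. Our subject is the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2. \tag{1.1}$$
All four functions are convex. The smooth terms $f_2,g_2$ are accessed through their gradients. The terms $f_1,g_1$ are accessed through
$$\mathbf{Prox}_{\tau,h}(x)=\arg\min_{x'}\ h(x')+\tfrac1{2\tau}\|x'-x\|^2,\qquad \tau>0 .$$

For $f_2=g_2=0$, Chambolle and Pock [2] proved an ergodic $\mathcal O(1/k)$ rate and showed how to accelerate when one side is strongly convex. Chen et al. [3] obtained the optimal dependence on a smooth term. Tran-Dinh and Zhu [4] proved accelerated rates for the last primal iterate. He, Huang and Fang [1] treated all four terms of (1.1) and obtained a non-ergodic $\mathcal O(1/k^2)$ rate when $g_1$ is strongly convex with a known constant. They call this the partially strongly convex case. Related accelerated methods appear in [5, 6].

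Less is known when strong convexity holds only in some directions. Valkonen and Pock [7] and Valkonen [8] studied strong convexity on subspaces and on blocks, and obtained bounds that mix $\mathcal O(1/k^2)$ and $\mathcal O(1/k)$ terms. The lower bounds in [9, 10, 12] concern scalar constants. Kovalev and Borodich [11] characterized linear convergence for smooth problems, also with scalar strong convexity constants.

We ask how much strong convexity the rate of [1] really needs, and which of the four terms must carry it. For a bounded, self-adjoint, positive semidefinite operator $P$, write $\|x\|_P^2=\langle Px,x\rangle$. We say that $h$ has *modulus* $P$ if $h-\frac12\|\cdot\|_P^2$ is convex. Scalars are identified with multiples of the identity.

**Assumption 1.** The functions $f_1,g_1$ are proper and closed, with moduli $\Lambda_1,\Gamma_1$. The functions $f_2,g_2$ have Lipschitz gradients with constants $L_f,L_g\ge0$, and moduli $\Lambda_2\preceq L_f$, $\Gamma_2\preceq L_g$. A saddle point exists, and
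$$\bar s:=\|K\|+L_f+L_g+\|\Lambda_1\|+\|\Gamma_1\|>0 .$$

Any of the moduli may be singular or zero. Let $\Lambda=\Lambda_1+\Lambda_2$ and $\Gamma=\Gamma_1+\Gamma_2$. Let $\mu_f,\mu_g\ge0$ be the smallest points of their spectra, and put
$$\hat\Lambda=\Lambda_1+\mu_f,\qquad \hat\Gamma=\Gamma_1+\mu_g .$$
For $s>0$ and $0<\varepsilon\le\bar s$, define
$$\kappa_f(s)=\sup_{x\ne0}\frac{L_f\|x\|^2+\|Kx\|^2_{(\Gamma+s)^{-1}}}{\|x\|^2_{\hat\Lambda+s}},\qquad
\kappa_g(s)=\sup_{y\ne0}\frac{L_g\|y\|^2+\|K^*y\|^2_{(\Lambda+s)^{-1}}}{\|y\|^2_{\hat\Gamma+s}}, \tag{1.2}$$
$$\kappa=\max\{\kappa_f,\kappa_g\},\qquad \mathcal I(\varepsilon)=\int_\varepsilon^{\bar s}\sqrt{\kappa(s)}\,\frac{ds}s .$$

Let $N(\varepsilon)$ be the number of oracle calls needed to bring the primal-dual gap below $\varepsilon$ times the squared initial distance, in the dimension-free model of Section 2. Our main result (Theorems 2 and 3) is that, with a universal constant $C$,
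$$\frac{\mathcal I(\varepsilon)}{384}-\frac13\log\frac{\bar s}{\varepsilon}-1\ \le\ N(\varepsilon)\ \le\ C\Big(\mathcal I(\varepsilon)+\log\frac{e\bar s}\varepsilon\Big). \tag{1.3}$$

Formula (1.2) says that a proximal term can use its own modulus and the whole modulus of the opposite player. The modulus of its smooth companion helps it only through the scalar $\mu_f$ or $\mu_g$. For example, when $\Lambda_2=\Gamma_2=0$, the rate $\mathcal O(1/k^2)$ is attainable if and only if, for some $c$,
$$|\langle Kx,y\rangle|\le c\,\big(\|x\|\,\|y\|_{\Gamma}+\|x\|_{\Lambda}\|y\|\big)\quad\text{for all }x,y .$$
For matrices, this means that $K$ does not couple a flat direction of $f$ with a flat direction of $g$.

To state the basic algorithm, write
$$z=(x,y),\quad F_i(z)=f_i(x)+g_i(y),\quad F=F_1+F_2,\quad Sz=(K^*y,-Kx).$$

> **Algorithm 1: Accelerated primal-dual averaging with backtracking**
>
> **Initialization:** Choose $z_0$ and $a=a_0>0$. Set $A_0=0$, $v_0=z_0$, $\psi_0=\frac12\|\cdot-z_0\|^2$.
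>
> **For** $k=0,1,\dots$, perform the following trial.
>
> 1. Set $A_{k+1}=A_k+a$, $\ \bar z_k=(A_kz_k+av_k)/A_{k+1}$ and $l_k=F_2(\bar z_k)+\langle\nabla F_2(\bar z_k),\cdot-\bar z_k\rangle$.
> 2. Set $w_{k+1}=\arg\min\{\psi_k+a(F_1+l_k+\langle Sv_k,\cdot\rangle)\}$ and $z_{k+1}=(A_kz_k+aw_{k+1})/A_{k+1}$.
> 3. Set $\psi_{k+1}=\psi_k+a(F_1+l_k+\langle Sw_{k+1},\cdot\rangle)$ and $v_{k+1}=\arg\min\psi_{k+1}$.
> 4. If $A_{k+1}\big(F(z_{k+1})+\langle Sz_{k+1},z_{k+1}\rangle\big)\le\psi_{k+1}(v_{k+1})$, accept the trial and double $a$. Otherwise halve $a$ and repeat the trial.

Both minimized functions have the form $\frac12\|\cdot-z_0\|^2+A_{k+1}F_1+\text{affine}$. Each minimization is therefore one scalar proximal step on $f_1$ and one on $g_1$. The inner product in Step 4 vanishes for (1.1), but is needed later.

Algorithm 1 is a variant of Nesterov's excessive gap and dual extrapolation methods [13, 14], and is close to [15, 16]. What we use is that $\psi_k$ accumulates the directional curvature of $F_1$ although all steps are scalar. The main new ingredients are a lifting that exploits the moduli of the smooth terms, and a hard instance built from one-sided constraints on many scales. The lifting was suggested by projective splitting [17]. Hiding directions from a randomized method in regions where the oracle does not react follows Woodworth and Srebro [12].

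Section 2 fixes the notation and the oracle model. Sections 3 and 4 prove the upper and lower bounds. Section 5 describes the attainable rates, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$ denotes a universal constant whose value may change. Put
$$M_i=\operatorname{diag}(\Lambda_i,\Gamma_i)\ \ (i=1,2),\qquad M_0=\operatorname{diag}(\mu_f,\mu_g),\qquad L=\operatorname{diag}(L_f,L_g),$$
and let $M=M_1+M_2$ and $\hat M=M_1+M_0$. Then $M_0\preceq M$, $\hat M\preceq2M$ and $M_2\preceq L$. By (1.2),
$$\|z\|_L^2+\|Sz\|^2_{(M+s)^{-1}}\le\kappa(s)\|z\|^2_{\hat M+s}. \tag{2.1}$$
The saddle points are the zeros of the maximal monotone operator $T=\partial F+S$. For $z'\in\operatorname{dom}F$, the primal-dual gap is
$$\mathcal G(z,z')=\mathcal L(x,y')-\mathcal L(x',y)=F(z)-F(z')+\langle Sz,z-z'\rangle .$$

**Oracle model.** Fix the data $(K,\Lambda_1,\Lambda_2,\Gamma_1,\Gamma_2,L_f,L_g)$. To obtain a dimension-free class, let these operators act componentwise on the spaces $\ell^2(\mathcal X)$ and $\ell^2(\mathcal Y)$ of square-summable sequences. This does not change $\kappa$. The class consists of all problems on these spaces that satisfy Assumption 1. The functions need not be separable.

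A method knows the data and may perform arbitrary linear algebra with them. Each query, and the output $\hat z$, is a measurable function of a random seed and the previous answers. One *call* returns one of the following:

- a proximal point of $f_1$ or $g_1$, with any scalar step;
- a gradient of $f_2$ or $g_2$;
- a value of one of the four functions.

We define $N(\varepsilon)$ as the least number of calls with which some method ensures
$$\mathbb P\big(\mathcal G(\hat z,z^*)\le\varepsilon\|z^*\|^2\big)\ge\tfrac12$$
for every problem in the class and every saddle point $z^*$.

We define $N^\circ(\varepsilon)$ in the same way, but allow *preconditioned* proximal calls
$$\arg\min_x\ f_1(x)+\tfrac12\|x\|_P^2-\langle q,x\rangle, \tag{2.2}$$
and likewise for $g_1$. Here $P$ is any positive, boundedly invertible operator on $\mathcal X$, acting componentwise. Scalar steps correspond to $P=1/\tau$. Let $\kappa_f^\circ,\kappa_g^\circ,\kappa^\circ,\mathcal I^\circ$ be defined as in (1.2), with $\Lambda,\Gamma$ in place of $\hat\Lambda,\hat\Gamma$.

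**Lemma 1.** Let $h$ be proper and closed with a boundedly invertible modulus $H$. Let $v$ minimize $h$, and let $p\in\partial h(w)$. Then, for all $z$,
$$h(z)\ge h(v)+\tfrac12\|z-v\|_H^2,\qquad h(v)\ge h(w)-\tfrac12\|p\|^2_{H^{-1}},\qquad \|w-v\|_H\le\|p\|_{H^{-1}} .$$

**Proof.** We have $h(z)\ge h(w)+\langle p,z-w\rangle+\frac12\|z-w\|_H^2$, and the same holds with $(v,0)$ in place of $(w,p)$. The latter is the first claim. Minimizing the former over $z$ gives the second. Adding the two, at $z=v$ and $z=w$ respectively, gives the third. ∎

**Lemma 2.** The function $\kappa_f$ is continuous and nonincreasing, and $s^2\kappa_f(s)$ is nondecreasing. Moreover,
$$\kappa_f(s)\le\max\{L_f,L_g\}/s+\|K\|^2/s^2 .$$
The same statements hold for $\kappa_g$, for $\kappa$, and for their preconditioned versions. For $c\ge1$,
$$\int_{\varepsilon/c}^{c\bar s}\sqrt{\kappa(s)}\,\frac{ds}s\le c\,\mathcal I(\varepsilon)+2c\log c . \tag{2.3}$$

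**Proof.** In (1.2), the numerator is nonincreasing in $s$, and becomes nondecreasing after multiplication by $s$. The denominator is nondecreasing, and becomes nonincreasing after division by $s$. This gives both monotonicity statements, which imply continuity. The upper bound is immediate. For (2.3), use $\sqrt{\kappa(s)}\le c\sqrt{\kappa(cs)}$ and $\kappa\le1$ on $[\bar s,\infty)$. ∎

## 3. Convergence rate analysis

We analyze Algorithm 1 on an arbitrary Hilbert space, under a hypothesis that does not require $S$ to be skew.

**(H)** The function $F_1$ is proper and closed with modulus $M_1$. The function $F_2$ is convex and differentiable, with
$$F_2(z')\le F_2(z)+\langle\nabla F_2(z),z'-z\rangle+\tfrac12\|z'-z\|_L^2 .$$
The operator $S$ is bounded and linear, and $\Phi(z):=F_1(z)+\langle Sz,z\rangle$ is convex.

Fix $b>0$ with $b\ge\|S\|+\|L\|$. Put $H_k=1+A_kM_1$, which is a modulus of $\psi_k$. Define
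$$\rho(s)=1+\|(M_1+s)^{-1/2}S(M_1+s)^{-1/2}\|+\|L^{1/2}(M_1+s)^{-1/2}\|,$$
$$\bar a(0)=1/b,\qquad \bar a(A)=\max\{1/b,\ A/\rho(1/A)\}\quad(A>0).$$
As in Lemma 2, $\rho$ is nonincreasing and $s\rho(s)$ is nondecreasing. Hence $\bar a$ is nondecreasing. Terms multiplied by $A_0=0$ are read as zero.

**Lemma 3.** Suppose that (H) holds.

(a) The accepted iterates satisfy, for all $z\in\operatorname{dom}F$,
$$A_k\big(F(z_k)-F(z)+\langle Sz_k,z_k-z\rangle\big)+\tfrac12\|z-v_k\|^2_{H_k}\le\tfrac12\|z-z_0\|^2 . \tag{3.1}$$

(b) Every trial with $a\le\bar a(A_k)$ is accepted.

**Proof.** Step 4 and Lemma 1 give
$$\psi_k(z)\ge A_k(\Phi+F_2)(z_k)+\tfrac12\|z-v_k\|_{H_k}^2 . \tag{3.2}$$
Each $l_j$ lies below $F_2$, and $A_kz_k=\sum_{j\le k}(A_j-A_{j-1})w_j$. Therefore
$$\psi_k(z)\le\tfrac12\|z-z_0\|^2+A_kF(z)+A_k\langle Sz_k,z\rangle .$$
Together with (3.2), this proves (a).

For (b), put $\Delta=w_{k+1}-v_k$. Step 2 says that $aS\Delta\in\partial\psi_{k+1}(w_{k+1})$. Since $H_k$ is also a modulus of $\psi_{k+1}$, Lemma 1 gives
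$$\psi_{k+1}(v_{k+1})\ge\psi_{k+1}(w_{k+1})-\tfrac{a^2}2\|S\Delta\|^2_{H_k^{-1}},\qquad
\|w_{k+1}-v_{k+1}\|_{H_k}\le a\|S\Delta\|_{H_k^{-1}} . \tag{3.3}$$
Next use (3.2), the inequality $l_k\le F_2$, the convexity of $\Phi+l_k$, and $z_{k+1}-\bar z_k=a\Delta/A_{k+1}$. They give
$$\begin{aligned}\psi_{k+1}(w_{k+1})&=\psi_k(w_{k+1})+a(\Phi+l_k)(w_{k+1})\\
&\ge A_{k+1}(\Phi+l_k)(z_{k+1})+\tfrac12\|\Delta\|_{H_k}^2\\
&\ge A_{k+1}(\Phi+F_2)(z_{k+1})+\tfrac12\|\Delta\|_{H_k}^2-\frac{a^2}{2A_{k+1}}\|\Delta\|_L^2 .\end{aligned}$$
Thus the trial is accepted if
$$a^2\|S\Delta\|^2_{H_k^{-1}}+\frac{a^2}{A_{k+1}}\|\Delta\|_L^2\le\|\Delta\|^2_{H_k}. \tag{3.4}$$
If $a\le1/b$, this follows from $H_k\succeq1$ and $A_{k+1}\ge a$. If $A_k>0$, then $H_k=A_k(M_1+1/A_k)$, so the left side is at most $(a\rho(1/A_k)/A_k)^2\|\Delta\|_{H_k}^2$. Hence (3.4) holds, for every vector $\Delta$, whenever $a\le\bar a(A_k)$. ∎

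Besides backtracking, we will use the *prescribed rule* $a=\bar a(A_k)/2$.

**Lemma 4.** Suppose that (H) holds. Let $0<\varepsilon\le b$ and $B=1+\int_\varepsilon^b\rho(s)\,ds/s$.

(a) With backtracking, $A_k\ge1/\varepsilon$ after at most $C(B+|\log(a_0b)|)$ trials.

(b) With the prescribed rule, $A_k\ge1/\varepsilon$ after at most $3B$ steps. If $0\in\partial F(z^*)+Sz^*$, then $\|z_k-z^*\|\le3\|z_0-z^*\|$ for all $k$.

**Proof.** Stop as soon as $A_k\ge1/\varepsilon$. Call an accepted step *long* if $a\ge\bar a(A_k)/2$, and *short* otherwise.

At most two long steps start with $A_k<1/b$. For any other long step, with $r=\rho(1/A_k)\ge1$,
$$\int_{1/A_{k+1}}^{1/A_k}\rho(s)\frac{ds}s\ge r\log\Big(1+\frac1{2r}\Big)\ge\frac13 .$$
Except for the last step, these intervals lie in $[\varepsilon,b]$ and do not overlap. So there are at most $3B$ long steps. This proves the count in (b).

With backtracking, Lemma 3(b) shows that every trial value is at least $a_{\min}=\min\{a_0,1/(2b)\}$. After a short step of size $a$, the value $2a$ is never rejected, because $\bar a$ is nondecreasing. All later trial values are therefore at least $2a$. Hence there are at most $2+\log_2(1/(\varepsilon a_{\min}))$ short steps. The number of rejections exceeds the number of acceptances by at most $\log_2(a_0/a_{\min})$. Since $\log(b/\varepsilon)\le B$, part (a) follows.

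It remains to prove the distance bound. Put $R=\|z_0-z^*\|$. The function $z\mapsto F(z)+\langle Sz,z-z^*\rangle$ is convex by (H), and its directional derivatives at $z^*$ are nonnegative. It is therefore minimized at $z^*$, and (3.1) gives $\|v_k-z^*\|_{H_k}\le R$.

Under the prescribed rule, (3.3) and (3.4) give
$$\|w_{k+1}-v_{k+1}\|_{H_k}\le\tfrac12\|w_{k+1}-v_k\|_{H_k} .$$
By the triangle inequality, $\|w_{k+1}-v_{k+1}\|_{H_k}\le\|v_{k+1}-v_k\|_{H_k}\le2R$. Thus $\|w_{k+1}-z^*\|\le3R$. Finally, $z_k$ is a convex combination of the $w_j$. ∎

**Theorem 1.** Suppose that Assumption 1 holds with $\Lambda_2=\Gamma_2=0$. Then Algorithm 1 satisfies
$$\mathcal G(z_k,z)\le\frac{\|z-z_0\|^2}{2A_k}\qquad(k\ge1,\ z\in\operatorname{dom}F).$$
For every $0<\varepsilon\le\bar s$, it reaches $A_k\ge1/\varepsilon$ after at most
$$C\Big(\mathcal I(\varepsilon)+\log\frac{e\bar s}{\varepsilon}+|\log(a_0\bar s)|\Big)$$
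trials.

**Proof.** Since $S$ is skew, (H) holds, and we may take $b=\bar s$. Here $M=M_1$ and $\hat M\preceq2M_1$, so (2.1) gives $\rho\le1+3\sqrt\kappa$. Apply Lemmas 3(a) and 4(a). ∎

**Remark 1.** Algorithm 1 uses $K$ only through products with $K$ and $K^*$. It needs none of $\|K\|,L_f,L_g,\Lambda_1,\Gamma_1$. Its bound therefore holds for all valid moduli of $f_1$ and $g_1$ at once.

We turn to the general case. The modulus $M_2$ cannot simply be moved into $F_1$, since the proximal steps would then no longer be scalar. Instead, we move it to a second copy of the variable.

**Theorem 2.** Suppose that Assumption 1 holds and that the data are known. There is a deterministic method with scalar proximal steps that has the following property. For every $0<\varepsilon\le\bar s$, after at most $C(\mathcal I(\varepsilon)+\log(e\bar s/\varepsilon))$ calls, its iterate satisfies
$$\sup\big\{\mathcal G(z_k,z):\ z\in\operatorname{dom}F,\ \|z-z_0\|\le R\big\}\le\varepsilon R^2$$
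whenever some saddle point $z^*$ has $\|z^*-z_0\|\le R$.

**Proof.** **The lifted problem.** Put $D=M_2+\frac12M_1-\frac14M_0$, so that $\frac14M\preceq D\preceq M$. For $\zeta=(z,u)\in(\mathcal X\times\mathcal Y)^2$, define
$$\begin{aligned}\tilde F_1(\zeta)&=F_1(z)+\tfrac18\|z\|^2_{M_0}+\tfrac12\|u\|_D^2,\qquad \tilde F_2(\zeta)=F_2(z)-\tfrac12\|z\|_{M_2}^2,\\
\tilde S\zeta&=\big((S+D)u-\tfrac12M_1z,\ \ (S-D)z-Su\big).\end{aligned}$$
Then $\langle\tilde S\zeta,\zeta\rangle=-\frac12\|z\|^2_{M_1}$. So (H) holds with $\tilde L=\operatorname{diag}(L,0)$ and
$$\tilde M_1=\operatorname{diag}\big(M_1+\tfrac14M_0,\ D\big)\succeq\tfrac14\operatorname{diag}(\hat M,M).$$
We may take $b=2\bar s$. Writing $\tilde F=\tilde F_1+\tilde F_2$, substitution shows that $\zeta^*=(z^*,z^*)$ satisfies $0\in\partial\tilde F(\zeta^*)+\tilde S\zeta^*$.

The method is Algorithm 1 for the lifted problem, with the prescribed rule and $\zeta_0=(z_0,z_0)$. Denote its iterates by $\zeta_k=(z_k,u_k)$. The operator $M_0$ is scalar on each of $\mathcal X$ and $\mathcal Y$. Hence a proximal step on $\tilde F_1$ consists of scalar proximal steps on $f_1$ and $g_1$ and a linear solve with $1+A_{k+1}D$.

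**The number of steps.** Let $r=\sqrt{\kappa(s)}$. From (2.1), $\hat M\preceq2M$ and $D\preceq M\preceq M_1+L$, we obtain
$$\begin{aligned}|\langle Sz,u\rangle|&\le r\|z\|_{\hat M+s}\|u\|_{M+s},&|\langle Su,u'\rangle|&\le\sqrt2\,r\|u\|_{M+s}\|u'\|_{M+s},\\
|\langle Dz,u\rangle|&\le(1+r)\|z\|_{\hat M+s}\|u\|_{M+s},\quad&|\langle M_1z,z'\rangle|&\le\|z\|_{\hat M+s}\|z'\|_{\hat M+s},\end{aligned}$$
and $\|z\|_L\le r\|z\|_{\hat M+s}$. These estimates cover every block of $\tilde S$ and $\tilde L$. Thus the function $\rho$ of the lifted problem is at most $C(1+\sqrt\kappa)$. By Lemma 4(b) and (2.3), we reach $A_k\ge116/\varepsilon$ within the stated number of calls.

**The gap.** For $\zeta=(z,u)$ and $\zeta'=(z',\,z'+z-u)$, we claim that
$$\tilde F(\zeta)-\tilde F(\zeta')+\langle\tilde S\zeta,\zeta-\zeta'\rangle=\mathcal G(z,z')-\tfrac14\|z-z'\|^2_{M_1}. \tag{3.5}$$
To check this, write
$$\tilde F(\zeta)=F(z)+\tfrac14\|z\|^2_{M_1}+\tfrac12\big(\|u\|_D^2-\|z\|_D^2\big).$$
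On the left of (3.5), the terms containing $M_1$ sum to $-\frac14\|z-z'\|_{M_1}^2$, and those containing $S$ sum to $-\langle Sz,z'\rangle$. The terms containing $D$ contribute $-\langle D(z+z'),z-u\rangle$ through $\tilde F$ and the opposite quantity through $\tilde S$. This proves (3.5).

Let $\|z-z_0\|\le R$ and put $z'=(z_k+z)/2$. The function $-\mathcal G(z_k,\cdot)$ has modulus $M_1$ and vanishes at $z_k$. Therefore
$$\mathcal G(z_k,z')\ge\tfrac12\mathcal G(z_k,z)+\tfrac12\|z_k-z'\|^2_{M_1}.$$
Lemma 4(b) gives $\|\zeta_k-\zeta^*\|\le3\sqrt2R$. Hence $\|z_k-u_k\|\le6R$ and $\|z'-z_0\|\le4R$. Combining (3.1) and (3.5) yields
$$\mathcal G(z_k,z)\le\frac{\|z'-z_0\|^2+\|z'+z_k-u_k-z_0\|^2}{A_k}\le\frac{116R^2}{A_k}.\qquad∎$$

## 4. Lower complexity bounds

The hard instance hides a chain of half-space constraints in $f_1$. The other three functions may be revealed to the method.

**Lemma 5.** For all data as in Assumption 1 and all $0<\varepsilon\le\bar s$,
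$$\int_\varepsilon^{\bar s}\sqrt{\kappa_f(s)}\,\frac{ds}s\le192\big(N(\varepsilon)+1\big)+64\log\frac{\bar s}\varepsilon .$$
The same holds for $\kappa_f^\circ$ and $N^\circ$.

**Proof.** Let $r=\sqrt{\kappa_f}$, or $r=\sqrt{\kappa_f^\circ}$ in the preconditioned model.

**Step 1: The scales.** If $r<32$ on $(2\varepsilon,\infty)$, put $J=0$. Otherwise, let $s_1$ be the largest $s$ with $r(s)\ge32$, and define
$$r_j=r(s_j),\qquad s_{j+1}=s_j(1-16/r_j)^2,\qquad E_j=\sqrt{s_j}.$$
Then $32\le r_j\le r_{j+1}$ and $E_{j+1}\ge E_j/2$. Since $r$ is bounded on $[2\varepsilon,\infty)$, there is a last index $J$ with $s_J>2\varepsilon$.

By Lemma 2 and the inequality $(1-t)^{-2}\le1+6t$ on $[0,\frac12]$,
$$\int_{s_{j+1}}^{s_j}r(s)\frac{ds}s\le r_j\Big(\frac{s_j}{s_{j+1}}-1\Big)\le96 .$$
In both cases, therefore,
$$\int_\varepsilon^{\bar s}r(s)\frac{ds}s\le2\int_{2\varepsilon}^{2\bar s}r(s)\frac{ds}s\le192J+64\log\frac{\bar s}\varepsilon .$$
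It remains to show, for $J\ge2$, that $J-2$ calls do not suffice.

**Step 2: The known part of the instance.** For each $j\le J$, we choose nonzero $\xi_j,\omega_j\in\mathcal X$ such that
$$\|\xi_j\|_{\Lambda_1+s_j}\le1,\qquad \|\omega_j\|_{\Lambda+s_j}\le1,\qquad \|\xi_j\|_P\le\|\omega_j\|_P\ \text{ for every allowed }P, \tag{4.1}$$
$$h_j:=\Big(1+L_f\|\xi_j\|^2+\|K\xi_j\|^2_{(\Gamma+s_j)^{-1}}\Big)^{1/2}\ge r_j/2 . \tag{4.2}$$

For scalar steps, let $\xi_j$ attain at least half the supremum in (1.2), normalized by $\|\xi_j\|^2_{\hat\Lambda+s_j}=\frac12$. Then $\|\xi_j\|^2\le1/(2(\mu_f+s_j))$. By the definition of $\mu_f$, there is $\omega_j$ with $\|\omega_j\|^2=1/(2(\mu_f+s_j))$ and $\|\omega_j\|_{\Lambda+s_j}\le1$. In the preconditioned model, choose $\xi_j$ in the same way with $\Lambda$ in place of $\hat\Lambda$, and take $\omega_j=\xi_j$. Put $m_j=1+\|\omega_j\|^2_{\Lambda_2}\in[1,2]$.

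Group the sequence indices into pairs, called *cells*, and label the cells by $(j,n)$ with $1\le j\le J$ and $n\in\mathbb N$. A cell has variables $(x',x'')\in\mathcal X^2$ and $(y',y'')\in\mathcal Y^2$. Let $\iota$ denote an indicator function. Define $f_1^0,f_2,g_1,g_2$ by summing the following expressions over all cells $(j,n)$:
$$\begin{aligned}f_1^0&:\ \tfrac12(\alpha^2+\beta^2)\ \text{ if }(x',x'')=(\alpha\xi_j,\beta\omega_j),\ \text{ and }+\infty\text{ otherwise},\\
f_2&:\ \tfrac{L_f}2\|x'\|^2+\tfrac12\|x''\|^2_{\Lambda_2},\\
g_1&:\ \tfrac12\|y'\|^2_{\Gamma_1+s_j}+\iota\{y''=0\},\\
g_2&:\ \tfrac12\|y'\|^2_{\Gamma_2}+\tfrac12\|y''\|^2_{\Gamma_2}.\end{aligned}$$
These functions have the required moduli and Lipschitz constants. Let $\mathcal L^0$ be the corresponding Lagrangian.

**Step 3: The hidden chain.** Indices $n_1,\dots,n_J$ will be chosen in Step 5. For $x\in\operatorname{dom}f_1^0$, let $(\alpha_j,\beta_j)$ be its coordinates in cell $(j,n_j)$. With $d_j=\sqrt{2E_j/h_j}$, define the linear forms
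$$U_j=\tfrac{d_j}2(h_j-m_j)(\beta_j+\alpha_j),\qquad V_j=\tfrac{d_j}2(h_j+m_j)(\beta_j-\alpha_j),\qquad V_{J+1}=0 .$$
Let $z^*=(x^*,y^*)$ vanish outside the cells $(j,n_j)$. In cell $(j,n_j)$, set
$$\alpha_j^*=-d_j/h_j,\qquad \beta_j^*=d_j,\qquad y'=\alpha_j^*(\Gamma+s_j)^{-1}K\xi_j,\qquad y''=0 .$$
Put $c_j=U_j(x^*)-V_{j+1}(x^*)$, and define
$$f_1^t=f_1^0-V_1+\sum_{j=1}^t\iota\{U_j-V_{j+1}\le c_j\}\quad(1\le t\le J),\qquad f_1=f_1^J .$$

By (4.2),
$$\begin{aligned}U_j(x^*)&=E_j\Big(1-\frac{m_j}{h_j}\Big)\Big(1-\frac1{h_j}\Big)\ge E_j\Big(1-\frac6{r_j}\Big),\\
V_j(x^*)&=E_j\Big(1+\frac{m_j}{h_j}\Big)\Big(1+\frac1{h_j}\Big)\le E_j\Big(1+\frac8{r_j}\Big).\end{aligned}$$
Since $E_{j+1}=E_j(1-16/r_j)$, we get $V_{j+1}(x^*)\le E_j(1-8/r_j)$. Hence
$$c_j>0\ \text{ for all }j,\qquad c_J\ge\tfrac{13}{16}E_J . \tag{4.3}$$

The point $y^*$ maximizes $\mathcal L(x^*,\cdot)$. On the subspace $\operatorname{dom}f_1^0$, the function $\mathcal L^0(\cdot,y^*)$ is a convex quadratic. Its derivative at $x^*$ is the linear form
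$$\sum_j\big(h_j^2\alpha_j^*\alpha_j+m_j\beta_j^*\beta_j\big)=\sum_j(V_j-U_j)=V_1-\sum_j(U_j-V_{j+1}).$$
Consequently, for every $x\in\operatorname{dom}f_1$,
$$\mathcal L(x,y^*)-\mathcal L(x^*,y^*)\ge\sum_j\big(c_j-U_j(x)+V_{j+1}(x)\big)\ge c_J-U_J(x)\ge0 . \tag{4.4}$$
Thus $z^*$ is a saddle point.

By (4.1) and (4.2), cell $(j,n_j)$ contributes to $\|z^*\|^2$ at most
$$\frac{(h_j\alpha_j^*)^2+(\beta_j^*)^2}{s_j}=\frac4{h_jE_j}\le\frac8{r_jE_j}\le\frac12\Big(\frac1{E_{j+1}}-\frac1{E_j}\Big).$$
Summing over $j$ gives
$$\|z^*\|^2\le1/E_J . \tag{4.5}$$

**Step 4: One call reveals at most one cell.** Associate a vector $q$ with each call to $f_1$: the vector in (2.2) for a proximal call, and the argument for a value call. We claim that there is $\delta>0$, independent of the indices $n_j$, with the following property.

> If $1\le t<J$ and $q$ has norm at most $\delta$ in every cell $(j,n_j)$ with $j>t$, then $f_1$ and $f_1^t$ give the same answer.

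For a value call, this follows from (4.3). For a proximal call, let $x$ solve (2.2) for $f_1^t$. The quadratic part of this problem is diagonal in the coordinates $(\alpha,\beta)$. By (4.1), its weights in cell $(j,n_j)$ satisfy
$$p_j'=1+\|\xi_j\|_P^2\ \le\ p_j''=1+\|\omega_j\|_P^2 .$$
The origin satisfies the half-space constraints strictly, so Lagrange multipliers exist. For $j>t$, with $(q',q'')$ the components of $q$ in cell $(j,n_j)$, the optimality conditions give
$$\alpha_j=\frac{\langle q',\xi_j\rangle-\nu_j}{p_j'},\qquad \beta_j=\frac{\langle q'',\omega_j\rangle+\nu_j}{p_j''}.$$
Here $\nu_{t+1}\ge0$ is a positive multiple of the multiplier of constraint $t$, and $\nu_j=0$ for $j>t+1$.

Because $p_j'\le p_j''$, the multiplier can only decrease $\alpha_j+\beta_j$. Also $h_j>m_j$. Hence, for every $j>t$, the quantity $U_j(x)-V_{j+1}(x)$ is at most $\delta$ times a constant independent of $P$, $q$ and the indices. For small $\delta$, (4.3) shows that $x$ satisfies all the remaining constraints. So $x$ also solves (2.2) for $f_1$, which proves the claim.

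Decrease $\delta$ so that $U_J(x)\le E_J/4$ whenever $x\in\operatorname{dom}f_1^0$ has norm at most $\delta$ in cell $(J,n_J)$.

**Step 5: Choice of the indices.** Consider a randomized method with $J-2$ calls. In an auxiliary run, answer the $t$-th call using $f_1^t$ in place of $f_1$. Let $q_t$ be the vector associated with this call, with $q_t=0$ for calls to the other functions. Let $q_{J-1}$ be the output $\hat x$. Since $f_1^t$ depends only on $n_1,\dots,n_{t+1}$, the vector $q_t$ depends only on the seed and on $n_1,\dots,n_t$.

Take $n_1=1$, and suppose that $n_1,\dots,n_{j-1}$ are fixed. For each seed, the components of $q_1,\dots,q_{j-1}$ in cell $(j,n)$ tend to zero as $n\to\infty$. We can therefore fix $n_j$ so that they all have norm at most $\delta$ with probability at least $1-1/(4J)$.

With probability at least $3/4$, this holds for all $j=2,\dots,J$. On that event, Step 4 and induction show that the auxiliary run is the true run. Either $\hat x\notin\operatorname{dom}f_1$ and the gap is infinite, or (4.3)–(4.5) give
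$$\mathcal G(\hat z,z^*)\ge\frac{E_J}2\ge\frac{s_J}2\|z^*\|^2>\varepsilon\|z^*\|^2 .$$
So the method fails with probability at least $3/4$. ∎

**Theorem 3.** For all data as in Assumption 1 and all $0<\varepsilon\le\bar s$, the bounds (1.3) hold in the oracle model of Section 2. They also hold with $N^\circ,\mathcal I^\circ$ in place of $N,\mathcal I$.

**Proof.** Exchanging the players shows that Lemma 5 also holds for $\kappa_g$ and $\kappa_g^\circ$. Adding the estimates for the two players gives the lower bounds.

The upper bound for $N$ is Theorem 2. For $N^\circ$, run Algorithm 1 with $a_0=1/\bar s$ on the splitting
$$F=\big(F_1+\tfrac12\|\cdot\|^2_{M_2}\big)+\big(F_2-\tfrac12\|\cdot\|_{M_2}^2\big).$$
Its subproblems have the form (2.2), and $\rho\le1+2\sqrt{\kappa^\circ}$. Lemmas 3 and 4 finish the proof. ∎

**Remark 2.** If $\Lambda_2=\Gamma_2=0$, then $\kappa\le\kappa^\circ\le2\kappa$. In this case, randomization, knowledge of the data and preconditioned calls together improve on Algorithm 1 by at most a universal factor and additive logarithms.

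## 5. Attainable rates and examples

We call the rate $\mathcal O(k^{-p})$ *attainable* if $N(\varepsilon)=\mathcal O(\varepsilon^{-1/p})$. In this section, asymptotic constants may depend on the data.

**Corollary 1.** Fix data as in Assumption 1.

(a) For $p\ge1$, the rate $\mathcal O(k^{-p})$ is attainable if and only if $\kappa(s)=\mathcal O(s^{-2/p})$ as $s\to0$.

(b) The rate $\mathcal O(1/k^2)$ is attainable if and only if there is $c$ such that, for all $x,y$,
$$|\langle Kx,y\rangle|\le c\,\min\big\{\|x\|\|y\|_\Gamma+\|x\|_{\hat\Lambda}\|y\|,\ \ \|x\|\|y\|_{\hat\Gamma}+\|x\|_\Lambda\|y\|\big\}. \tag{5.1}$$

(c) Suppose that the data are finite matrices. Then (5.1) holds if and only if $\langle Kx,y\rangle$ vanishes on $\ker\hat\Lambda\times\ker\Gamma$ and on $\ker\Lambda\times\ker\hat\Gamma$. Moreover,
$$N(\varepsilon)=\begin{cases}\mathcal O(\log(1/\varepsilon))&\text{if }\kappa\text{ is bounded},\\ \Theta(\varepsilon^{-1/2})&\text{if }\kappa\text{ is unbounded and (5.1) holds},\\ \Theta(\varepsilon^{-1})&\text{if (5.1) fails}.\end{cases}$$

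**Proof.** Part (a) follows from (1.3) and the bound $\mathcal I(\varepsilon)\ge\sqrt{\kappa(2\varepsilon)}\log2$ for $2\varepsilon\le\bar s$.

For (b), put
$$\chi(s)=\sup_{x,y\ne0}\frac{\langle Kx,y\rangle^2}{\|x\|^2_{\hat\Lambda+s}\|y\|^2_{\Gamma+s}} .$$
Within a factor of two, $\kappa_f(s)$ equals $\chi(s)+L_f\|(\hat\Lambda+s)^{-1}\|$. The second term is always $\mathcal O(1/s)$, and $s\chi(s)\le\|K\|^2/s$. Thus $\kappa_f(s)=\mathcal O(1/s)$ if and only if $\sup_{s>0}s\chi(s)<\infty$. Now
$$\inf_{s>0}\ s^{-1}\|x\|^2_{\hat\Lambda+s}\|y\|^2_{\Gamma+s}=\big(\|x\|\|y\|_\Gamma+\|x\|_{\hat\Lambda}\|y\|\big)^2 .$$
This gives the first bound in (5.1). The second comes from $\kappa_g$ in the same way.

For (c), split $x$ and $y$ along $\ker\hat\Lambda$, $\ker\Gamma$ and their orthogonal complements. As $s\to0$, the four blocks of $K$ contribute as follows.

- If the block between the two kernels is nonzero, then $\chi(s)=\Theta(s^{-2})$.
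- If it is zero but one of the two mixed blocks is nonzero, then $\chi(s)=\Theta(1/s)$.
- Otherwise $\chi$ is bounded.

The term $L_f\|(\hat\Lambda+s)^{-1}\|$ is either bounded or $\Theta(1/s)$. Treat $\kappa_g$ likewise and apply (1.3). ∎

The iterates of Algorithm 1 are convex combinations of proximal points, as are those of Option 2 in [1]. For power rates, one can instead return a proximal point itself and also control its KKT residual. We use the accumulative regularization technique of [18–20].

**Corollary 2.** Suppose that Assumption 1 holds, that the data are known, and that the rate $\mathcal O(k^{-p})$ is attainable for some $p\ge1$. Let $z^*$ be a saddle point, $R=\|z_0-z^*\|$, and $0<\varepsilon\le\bar s$. Then $\mathcal O(\varepsilon^{-1/p})$ calls produce a point $\hat z$ that is the output of a proximal step on $F_1$ and satisfies
$$\operatorname{dist}(0,T\hat z)\le12\varepsilon R,\qquad \mathcal G(\hat z,z^*)\le84\varepsilon R^2 .$$

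**Proof.** Let $\sigma_j=2^j\varepsilon$, and let $n$ be the last index with $\sigma_n\le\bar s$. Put $T_{-1}=T$, $z^*_{-1}=z^*$ and $z^0=z_0$. For $j=0,\dots,n$, let $z_j^*$ be the zero of
$$T_j=T_{j-1}+\sigma_j(\cdot-z^j).$$
This is again a problem of the form (1.1), with a scalar quadratic added to $F_1$. Its function $\kappa$ is no larger than the original one, and its constant $\bar s$ is at most five times as large.

Apply Theorem 2 to this problem, starting from $z^j$ with accuracy $\sigma_j/32$, and call the result $z^{j+1}$. By strong convexity,
$$\|z^{j+1}-z_j^*\|\le\tfrac14\|z^j-z_j^*\| .$$
By Corollary 1(a), all stages together cost $\sum_j\mathcal O(\sigma_j^{-1/p})=\mathcal O(\varepsilon^{-1/p})$ calls.

The point $z_j^*$ is a resolvent of $T_{j-1}$ at $z^j$. Firm nonexpansiveness and induction give
$$\max\{\|z_j^*-z^j\|,\ \|z_j^*-z_{j-1}^*\|\}\le\|z^j-z_{j-1}^*\|\le4^{-j}R .$$
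Hence $\|z_n^*-z^j\|\le\frac43\,4^{-j}R$. It follows that
$$t=-\sum_{j=0}^n\sigma_j(z_n^*-z^j)\in Tz_n^*\quad\text{satisfies}\quad\|t\|\le3\varepsilon R .$$
Also $\|z^{n+1}-z_n^*\|\le4^{-n-1}R\le\varepsilon R/\bar s$.

The map $G=\nabla F_2+S$ is $\bar s$-Lipschitz. Put
$$\hat z=\mathbf{Prox}_{1/\bar s,F_1}\big(z^{n+1}-Gz^{n+1}/\bar s\big).$$
Comparison with $z_n^*=\mathbf{Prox}_{1/\bar s,F_1}(z_n^*-(Gz_n^*-t)/\bar s)$ gives $\|\hat z-z_n^*\|\le5\varepsilon R/\bar s$. Therefore
$$\hat t=\bar s(z^{n+1}-\hat z)+G\hat z-Gz^{n+1}\in T\hat z$$
has norm at most $12\varepsilon R$. Finally, $\|\hat z-z^*\|\le7R$ and $\mathcal G(\hat z,z^*)\le\langle\hat t,\hat z-z^*\rangle$. ∎

**Example 1 (the setting of [1]).** Let $\Lambda=0$, $\Gamma_2=0$ and $\Gamma_1=\mu>0$. Then
$$\mathcal I(\varepsilon)\le C\bigg(\sqrt{\frac{L_f+\|K\|^2/\mu}{\varepsilon}}+\sqrt{\frac{L_g}\mu}\,\log\frac{\bar s}\varepsilon\bigg).$$
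Algorithm 1 thus recovers the $\mathcal O(1/k^2)$ rate without knowing $\mu$.

**Example 2 (neither side is strongly convex).** Let $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Suppose that $f_1-\frac\mu2\|x_1\|^2$ and $g_1-\frac\mu2\|y_1\|^2$ are convex, and take $\Lambda_2=\Gamma_2=0$. Neither function needs to be separable. If the block of $K$ coupling $x_2$ with $y_2$ is zero, Algorithm 1 converges as $\mathcal O(1/k^2)$. Otherwise no method improves on $1/k$ in the worst case. In particular, an $\mathcal O(1/k)$ term such as those in [7, 8] is then unavoidable.

**Example 3 (the location of the curvature matters).** Let $K\ne0$ with $\ker K^*\ne\{0\}$, and let $\Lambda=0$ and $\Gamma=KK^*$.

- If $\Gamma_1=\Gamma$, then (5.1) holds with $c=1$, and the rate $\mathcal O(1/k^2)$ is attainable.
- If $\Gamma_2=\Gamma$, then $\hat\Gamma=0$ and $\kappa_g(s)\ge\|K\|^2/s^2$, so $N(\varepsilon)=\Theta(1/\varepsilon)$. In this case preconditioned calls restore $N^\circ(\varepsilon)=\mathcal O(\varepsilon^{-1/2})$.

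Curvature in the smooth terms can still suffice for scalar steps. If $\Lambda_1=\Gamma_1=0$ and $K=\Lambda_2=\Gamma_2$ is an orthogonal projection, then (5.1) holds and Theorem 2 gives $\mathcal O(1/k^2)$.

**Example 4 (every exponent above one occurs).** On $\mathcal X=\mathcal Y=\ell^2$, let $K=\operatorname{diag}(2^{-n})_{n\ge0}$. Take $\Lambda_1=\Gamma_1=K^\theta$ with $\theta>1$, and $L_f=L_g=0$. Then
$$\sqrt{\kappa(s)}=\sup_n\frac{2^{-n}}{2^{-n\theta}+s}=\Theta(s^{1/\theta-1}).$$
The optimal rate is $k^{-\theta/(\theta-1)}$, and Algorithm 1 attains it without knowing $\theta$. For $\theta<2$ it is faster than $1/k^2$, although $\mu_f=\mu_g=0$.

## 6. Conclusions

We have determined the dimension-free oracle complexity of (1.1) for every coupling operator and all operator moduli of its four terms, up to a universal factor and an additive logarithm. Strong convexity of one side is one way to obtain the rate $\mathcal O(1/k^2)$, and (5.1) is the exact requirement.

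When only the moduli of the proximal terms are used, the optimal bound is reached with products by $K$ and $K^*$ and no knowledge of the constants. Our method for general moduli needs the data and linear solves with the moduli. Whether it can be made adaptive and free of linear solves remains open.
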